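\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\hat N}

\begin{document}
\title{Exact Retention Rates for Unbiased Space Saving\\ on Adversarial and I.I.D.\ Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unbiased Space Saving is a sketch with $m$ bins that estimates every subset sum without bias. Ting proved that, on an i.i.d.\ stream, each item whose frequency is strictly above a threshold eventually stays in the sketch. We remove the i.i.d.\ assumption and find the exact rate. Suppose that the counts of the frequent items grow at least at given rates, up to a lag $O(t^\theta)$ with $\theta<1$. Then the probability that a frequent item $i$ is missing at any time after $t$ is $O(t^{-\gamma_i})$, for an explicit exponent $\gamma_i>1$. This holds even if an adversary who sees the sketch chooses the stream. I.i.d.\ streams attain the exponent, so they are already the worst case.

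For i.i.d.\ streams we also settle the behavior of all other items. An item exactly at the threshold eventually stays in the sketch, with failure probability of order $t^{-1/2}$. An item below the threshold is missing infinitely often. The items below the threshold that the sketch holds converge in law to Sampford's sampling design.
\end{abstract}

\section{Introduction}
A summary of a large event stream is often asked to do two things: name the most common items, and estimate totals over subsets chosen afterwards. Deterministic counter sketches do the first well, but their biases add up in the second. Ting's Unbiased Space Saving \cite{ting} removes the bias by randomizing one step of Space Saving \cite{metwally}. In exchange, a common item can be missing from the sketch, and one needs to know how likely this is.

The main frequent item theorem of \cite{ting} (Theorem 3, with Corollaries 4 and 5) gives a qualitative answer. If the rows are i.i.d.\ and an item's probability exceeds a threshold, which is at most $1/m$, then almost surely the item eventually stays in the sketch and its estimated proportion converges. The theorem gives no rate and does not cover the threshold itself. For other streams, \cite[Theorem 10]{ting} bounds the probability of missing an item with share $\alpha$ by $(1-\alpha)^m$. That bound does not improve as the stream grows.

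We strengthen the frequent item theorem in three ways.
\begin{enumerate}
\item \emph{No distributional assumption is needed.} Lower bounds on the counts of the frequent items suffice, and the stream may be adaptive (Theorem \ref{thm:main} and Corollary \ref{cor:as}).
\item \emph{The rate is exact.} For frequencies $p$, the failure probability after $t$ rows is $O(t^{-\gamma_i})$, where
\[
\gamma_i=\max_{H\not\ni i,\ |H|<m}\ \frac{(m-|H|)\,p_i}{1-\sum_{j\in H}p_j}.
\]
The i.i.d.\ stream matches this up to a constant factor (Theorem \ref{thm:iid}).
\item \emph{The threshold is exact.} On an i.i.d.\ stream, item $i$ eventually stays in the sketch if and only if $\gamma_i\ge1$ (Theorem \ref{thm:iid}).
\end{enumerate}
From these results we also obtain the limiting joint law of the stored items and the order of the mean squared error of each frequent item.

Section 2 defines the threshold and the exponents. Section 3 recalls the sketch, and Section 4 discusses related work. Section 5 states and proves the theorems.

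\section{Frequent item problem}
A stream is a sequence of rows $x_1,x_2,\dots$, each naming an item, which we take to be a positive integer. Let $n_i(t)$ be the number of occurrences of $i$ in the first $t$ rows. For a set $H$ we write $n_H=\sum_{j\in H}n_j$ and $p(H)=\sum_{j\in H}p_j$, and $H\pm j$ denotes $H$ with $j$ added or removed. The number of bins $m\ge2$ is fixed.

A \emph{frequency vector} is a nonnegative vector $p$ with $\sum_jp_j\le1$ and with $p(H)<1$ whenever $|H|\le m$. For a probability distribution, the last condition says that more than $m$ items can occur. Otherwise $m$ bins count everything exactly. For sets with $|H|<m$, put
\[
r(H)=\frac{1-p(H)}{m-|H|},\qquad \tau=\tau(p)=\min_Hr(H),\qquad \gamma_i=\max_{H\not\ni i}\frac{p_i}{r(H)} .
\]
The extrema are attained, since for each size one can take the largest available entries. If each item of $H$ has its own bin, then $r(H)$ is the average growth rate of the other bins. Let
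\[
K=\{j:p_j>\tau\},\qquad K^+=\{j:p_j\ge\tau\}.
\]
The items of $K$ are called \emph{frequent}.

For example, let $m=10$, $p_1=0.5$, $p_2=0.08$, and $p_j\le0.01$ for $j>2$. Then $K=\{1,2\}$, $\gamma_1=5$ and $\gamma_2=1.44$. For sorted $p$, the condition of \cite[Corollary 4]{ting} reads $p_i>r(\{1,\dots,i-1\})$. It implies $\gamma_i>1$, so by the next lemma every item covered there is frequent.

\begin{lemma}\label{lem:thr}
(a) We have $|K^+|<m$ and $r(K)=r(K^+)=\tau$, so that $m\tau+\sum_j(p_j-\tau)_+=1$. If $i\in K$ then $\gamma_i>1$. Otherwise $\gamma_i=p_i/\tau$.

(b) Call $H\subseteq K$ \emph{stable} if $p_j\ge r(H)$ for all $j\in H$. For stable $H\ne K$, let
\[
J=\{j\notin H:p_j>r(H)\},\qquad \beta(H)=p(J)/r(H).
\]
Then $\emptyset\ne J\subseteq K$, and $H+j$ is stable for each $j\in J$. For every $i\in K\setminus H$ we have $\beta(H)\ge\gamma_i$, with strict inequality unless $J=\{i\}$.
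\end{lemma}
\begin{proof}
(a) Let $j\notin H$. If $|H|\le m-2$, then $r(H)$ is an average of $p_j$ and $r(H+j)$ with positive weights. If $|H|=m-1$, then $r(H)>p_j$. Hence a minimizer of $r$ contains every item with $p_j>\tau$ and none with $p_j<\tau$. Items with $p_j=\tau$ can be added or removed without changing $r$ or reaching size $m$. This proves the first sentence and the formula for $i\notin K$. For $i\in K$, the value $r(K-i)$ lies strictly between $\tau$ and $p_i$, so $\gamma_i>1$.

(b) Write $\lambda=r(H)$. Since $\lambda\ge\tau$, we have $J\subseteq K$. The number $\lambda$ is an average, with positive weights, of $\tau$ and the $p_j$ for $j\in K\setminus H$. So $J\neq\emptyset$. For $j\in J$ we have $r(H+j)<\lambda$, which gives stability.

Let $H'\not\ni i$ attain $\gamma_i$. Put $h=m-|H'|$, $z=1-p(H')>p_i$, and $\xi=\sum_{j\in J\cap H'}(p_j-\lambda)\ge0$. The terms $p_j-\lambda$ are nonnegative on $H$ and nonpositive outside $H\cup J$. Therefore
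\[
z-\lambda h=\sum_{j\in H}(p_j-\lambda)-\sum_{j\in H'}(p_j-\lambda)\ge-\xi .
\]
Also $p(J)\ge p_i+\xi$. If $i\in J$, this holds because $i\notin H'$. If $i\notin J$, it holds because $p_i\le\lambda$ and $J\ne\emptyset$. Thus
\[
\beta(H)\ge\frac{h\,p(J)}{z+\xi}\ge\frac{h(p_i+\xi)}{z+\xi}\ge\frac{hp_i}{z}=\gamma_i .
\]
Equality forces $\xi=0$ and $p(J)=p_i$. As $i\notin J$ would give $p(J)>\lambda\ge p_i$, it forces $J=\{i\}$.
\end{proof}

\section{Unbiased Space Saving}
The sketch of \cite{ting} has $m$ bins, initially unlabeled and with count $0$. It processes a row as follows.
\begin{itemize}
\item If the row's item is the label of a bin, the row is a \emph{hit}, and that bin's count increases by one.
\item Otherwise the row is a \emph{miss}. A bin with the smallest count $M$ is raised to $M+1$, and it takes the row's item as its label with probability $1/(M+1)$.
\end{itemize}
The bin that a miss would use is \emph{designated} before the row is read. Ties may be broken by any rule based on the past and on independent randomness. Let $\F_t$ be the history through row $t$, including the next designation. An \emph{adaptive stream} may choose $x_{t+1}$ with full knowledge of $\F_t$, but not of future coins. Fixed streams and i.i.d.\ streams are special cases.

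\begin{center}
\begin{tabular}{c|l}
Symbol & Meaning\\\hline
$Z_i(t)$ & indicator that $i$ is a label after $t$ rows\\
$\N_i(t)$ & count of the bin labeled $i$, or $0$ if there is none\\
$M(t)$ & smallest count, which is nondecreasing in $t$\\
$D_i(t)$ & the error $n_i(t)-\N_i(t)$\\
$T_i$ & least $t$ such that $Z_i=1$ on $[t,\infty)$\\
$\Lambda_i$ & least $t$ such that $Z_i=1$ and $D_i$ is constant on $[t,\infty)$
\end{tabular}
\end{center}
The last two times are infinite if no such $t$ exists. Note that $Z_i(t)=0$ implies $t<T_i\le\Lambda_i$, and that $|D_i(t)|\le\min(t,\Lambda_i)$.

We use two basic facts. First, each increment of $D_i$ has mean zero given the past and the new row, so $D_i$ is a martingale \cite[Theorem 1]{ting}. Second, the counts sum to $t$, and at least $m-|H|$ bins have no label in $H$. Hence
\begin{equation}\label{eq:min}
M(t)\le\frac{t-\N_H(t)}{m-|H|}\qquad(|H|<m).
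\end{equation}

\section{Related sketches}
The Misra--Gries and Space Saving sketches \cite{mg,metwally} retain sufficiently frequent items with certainty, and their errors depend only on the tail of the frequencies \cite{berinde}. Their estimates are biased. The Randomized Admission Policy \cite{rap} uses the admission probability above but discards rejected rows, which also introduces bias. Other unbiased summaries of disaggregated data appear in \cite{cohen,pba}.

Later work builds on Unbiased Space Saving itself. CocoSketch \cite{coco} is a hashed variant, whose recall bound again depends only on an item's final share of the stream. Zhao et al.\ \cite{zhao} use two copies of the sketch to handle deletions, relying on a variance bound $O((t/m)^2)$ for each item. Limits on stationary streams were recently derived for a different structure, the Elastic Sketch \cite{elastic}. We know of no earlier rate of convergence for Ting's frequent item theorem, and of no extension of it beyond i.i.d.\ streams.

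Our proofs draw on several known ideas. A miss is a pivotal step in the sense of Deville and Till\'e \cite{dt}. That such steps decrease products in expectation underlies the negative correlation results of Srinivasan \cite{srinivasan}. For a single item, the process in Lemma \ref{lem:super} is a discrete relative of the Az\'ema--Yor martingales \cite{ay}. Ben-Eliezer and Yogev \cite{by} used martingales to analyze reservoir sampling against an adversary, and our adversary is the white-box adversary of \cite{whitebox}.

\section{Sketch Properties}
We first prove the upper bound for adaptive streams and then show that i.i.d.\ streams attain it. The remaining subsections treat the limiting sample, a bound with explicit constants, and the variance. Throughout, $c$ and $C$ are positive constants that depend only on $m$, $p$ and $\theta$, and they may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $t$.

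\subsection{Consistency on adaptive streams}
The main theorem assumes only lower bounds on the counts of the frequent items. The rest of the stream is arbitrary.

\begin{theorem}\label{thm:main}
Let $p$ be a frequency vector and let $0<\theta<1$. For an integer $s\ge1$, let $G_s$ be the event that
\begin{equation}\label{eq:G}
n_j(u)\ge p_j\big(u-s^{1-\theta}u^\theta\big)\quad\text{for all }j\in K
\end{equation}
at every time $u\ge s$. Then for every adaptive stream, every $i\in K$ and all $t\ge1$,
\[
P(G_s,\ \Lambda_i>t)\le C\,(s/t)^{\gamma_i}.
\]
\end{theorem}

\begin{corollary}\label{cor:as}
Consider any adaptive stream. Almost surely on the event that $\liminf_u n_j(u)/u\ge p_j$ for all $j\in K$, every $i\in K$ has $\Lambda_i<\infty$. In particular, $i$ eventually stays in the sketch and $\sup_t|\N_i(t)-n_i(t)|<\infty$.
\end{corollary}
\begin{proof}
The exponents of $(1-\epsilon)p$ increase to those of $p$ as $\epsilon\downarrow0$. So for small $\epsilon$ the two vectors have the same frequent items. On the stated event, some $G_s$ holds for $(1-\epsilon)p$. Apply the theorem for each $s$ and let $t\to\infty$.
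\end{proof}

The main tool measures how far an item's count lies below an upper bound on the smallest bin. A \emph{ceiling} is a function $L:\{0,1,\dots\}\to[1,\infty)$ with $1<L(\ell)\le L(\ell-1)+1$ for $\ell\ge1$. It \emph{covers} item $j$ at time $u$ if
\[
M(u-1)+1\le L(n_j(u)).
\]

\begin{lemma}\label{lem:super}
(a) Suppose $\N_j(v)\ge L(n_j(v))$, and the ceiling $L$ covers $j$ at all times in $(v,w]$. Then $Z_j=1$ and $D_j$ is constant on $[v,w]$.

(b) Let $\sigma$ be a finite stopping time. Let a finite set $J$ and ceilings $L_j$, $j\in J$, be determined by $\F_\sigma$. Let $A_t$ be the event that each $L_j$ covers $j$ at all times in $(\sigma,t]$. Then, given $\F_\sigma$,
\[
Y_t=\mathbf 1_{A_t}\prod_{j\in J}\left[\Big(1-\frac{\N_j(t)}{L_j(n_j(t))}\Big)_+\ \prod_{\ell=n_j(\sigma)+1}^{n_j(t)}\Big(1-\frac1{L_j(\ell)}\Big)^{-1}\right],\qquad t\ge\sigma,
\]
is a nonnegative supermartingale with $Y_\sigma\le1$.
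\end{lemma}
\begin{proof}
(a) The inequality $\N_j\ge L(n_j)$ implies $Z_j=1$, and we check that it persists. If $x_u=j$, its left side grows by one and its right side by at most one. If $x_u\ne j$, then $\N_j(u-1)\ge L(n_j(u))>M(u-1)$, so the bin of $j$ is untouched. In both cases $D_j$ is unchanged.

(b) Condition on $\F_{t-1}$ and $x_t$. These determine $A_t$, and we may assume that it holds. Let $f(z)=\prod_{j\in J}(1-z_j/L_j(n_j(t)))_+$. Let $N'$ be the vector $\N(t-1)$ with one added to coordinate $x_t$.

If the row is a hit or fills an empty bin, then $\N(t)=N'$. Otherwise let $k$ be the label of the designated bin and let $M=M(t-1)$. Passing from $N'$ to $\N(t)$ changes only the pair $(z_{x_t},z_k)$, from $(1,M)$ to $(M+1,0)$ or $(0,M+1)$. Both coordinates keep their means, and their product drops to $0$. On the square $[0,M+1]^2$, the covering condition makes $f$ an affine function of the pair plus a nonnegative multiple of $z_{x_t}z_k$. So in every case the conditional mean of $f(\N(t))$ is at most $f(N')$.

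The factors of $f(N')$ with $j\ne x_t$ are the same as at time $t-1$. If $j=x_t\in J$, put $\ell=n_j(t)$ and $z=\N_j(t-1)$. The remaining factor is
\begin{align*}
\Big(1-\frac{z+1}{L_j(\ell)}\Big)_+&=\Big(1-\frac1{L_j(\ell)}\Big)\Big(1-\frac z{L_j(\ell)-1}\Big)_+\\
&\le\Big(1-\frac1{L_j(\ell)}\Big)\Big(1-\frac z{L_j(\ell-1)}\Big)_+ .
\end{align*}
The term $1-1/L_j(\ell)$ cancels the new term of the inner product in $Y_t$.
\end{proof}

The proof of Theorem \ref{thm:main} proceeds in phases. At the start of a phase, the items of a stable set $H$ can no longer be evicted, so the smallest bin grows at rate at most about $r(H)$. The phase ends when one more item reaches its ceiling. Applying Lemma \ref{lem:super} to all candidates together shows that the end of the phase has tail exponent $\beta(H)$. By Lemma \ref{lem:thr}, this exponent is strictly larger than $\gamma_i$ except possibly in the phase that admits $i$. This is why combining the phases costs only a constant factor.

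\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\zeta$ be the first time $u\ge s$ at which \eqref{eq:G} fails. Then $\zeta>s$ and $G_s=\{\zeta=\infty\}$.

\emph{Step 1: the phases.} A phase starts at a stopping time $\sigma\in[s,\zeta)$ with a stable set $H\ne K$ determined by $\F_\sigma$. We maintain the invariant that each $j\in H$ has $Z_j=1$ and constant $D_j$ on $[\sigma,\zeta)$. The first phase has $\sigma=s$ and $H=\emptyset$.

Let $\lambda=r(H)\le1$, let $J$ be as in Lemma \ref{lem:thr}, and put $g(u)=\sigma^{1-\theta}u^\theta$. For $\sigma\le u<\zeta$ we have $g(u)\ge\sigma\ge1$ and
\[
\N_H(u)\ge n_H(u)-\sigma\ge p(H)u-2g(u).
\]
By \eqref{eq:min}, $M(u-1)+1\le\lambda u+3g(u)$. For $j\in J$, condition \eqref{eq:G} gives $u\le n_j(u)/p_j+g(u)$. Since $g(u)\le\theta u+(1-\theta)\sigma$, it follows that $u\le\sigma+c_jn_j(u)$, where $c_j=1/((1-\theta)p_j)$. Consequently, for any $B\ge1$, the function
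\[
L_j(\ell)=\frac{\lambda\ell}{p_j}+4\sigma^{1-\theta}(B\sigma+c_j\ell)^\theta
\]
satisfies $M(u-1)+1\le L_j(n_j(u))$ on $(\sigma,\zeta)$. Its derivative is at most $\lambda/p_j+4\theta c_jB^{\theta-1}$. There are finitely many pairs $(H,j)$, and $\lambda<p_j$ for each. So we can fix constants $B$ and $\eta>0$ for which every such derivative is at most $1-\eta$. In particular, $L_j$ is a ceiling.

The phase ends at the first time $\sigma'\ge\sigma$ at which either $\sigma'=\zeta$ or some $j\in J$ has $\N_j(\sigma')\ge L_j(n_j(\sigma'))$. If $\sigma'<\zeta$, add the least such $j$ to $H$. The new set is stable by Lemma \ref{lem:thr}(b), and it satisfies the invariant from $\sigma'$ on by Lemma \ref{lem:super}(a). Unless it equals $K$, it starts the next phase at $\sigma'$.

\emph{Step 2: the length of a phase.} We claim that
\begin{equation}\label{eq:phase}
P(\sigma'>t\mid\F_\sigma)\le C(\sigma/t)^{\beta(H)} .
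\end{equation}
We may assume that $t/\sigma$ exceeds a large constant. Then $\ell_j=\lfloor p_jt/4\rfloor\ge\sigma$, and $\sigma'>t$ implies $n_j(t)\ge2\ell_j$ by \eqref{eq:G}. Define
\[
\tilde L_j(\ell)=L_j(\min(\ell,\ell_j))+(\ell-\ell_j)_+ .
\]
This is a ceiling with $\tilde L_j\ge L_j$, so it also covers $j$ on $(\sigma,\zeta)$. Let $Y$ be the supermartingale of Lemma \ref{lem:super}(b) for the ceilings $\tilde L_j$. We bound $Y_t$ from below on $\{\sigma'>t\}$, where $A_t$ holds.

For $\ell\ge2\ell_j$ we have $\tilde L_j(\ell)-L_j(\ell)\ge\eta\ell/2$ and $\tilde L_j(\ell)\le L_j(0)+\ell\le C\ell$. Since $\N_j(t)<L_j(n_j(t))$, each positive part in $Y_t$ is at least a constant $c$.

For $\ell\ge\sigma$ we have $L_j(\ell)\le(\lambda\ell/p_j)(1+C(\sigma/\ell)^{1-\theta})$. As $n_j(\sigma)\le\sigma$, the logarithm of the inner product for $j$ is at least
\[
\sum_{\sigma<\ell\le\ell_j}\frac1{L_j(\ell)}\ge\frac{p_j}\lambda\sum_{\sigma<\ell\le\ell_j}\frac{1-C(\sigma/\ell)^{1-\theta}}\ell\ge\frac{p_j}\lambda\log\frac t\sigma-C .
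\]
Multiplying over $j\in J$ gives $Y_t\ge c(t/\sigma)^{\beta(H)}$ on $\{\sigma'>t\}$. Since $\E[Y_t\mid\F_\sigma]\le1$, this proves \eqref{eq:phase}. In particular, every phase ends almost surely.

\emph{Step 3: combining the phases.} Let $\sigma^*$ be the time at which $i$ is added to $H$, or $\zeta$ if a phase ends at $\zeta$ first. We show by downward induction on $|H|$ that every phase with $i\notin H$ satisfies
\begin{equation}\label{eq:ind}
P(\sigma^*>t\mid\F_\sigma)\le C(\sigma/t)^{\gamma_i}.
\end{equation}
If $J=\{i\}$, then $\sigma^*=\sigma'$, and \eqref{eq:ind} follows from \eqref{eq:phase} and $\beta(H)\ge\gamma_i$. This includes the base case $H=K-i$.

Otherwise $\beta(H)>\gamma_i$, and integrating \eqref{eq:phase} gives $\E[(\sigma')^{\gamma_i}\mid\F_\sigma]\le C\sigma^{\gamma_i}$. Moreover,
\[
P(\sigma^*>t\mid\F_{\sigma'})\le C(\sigma'/t)^{\gamma_i}.
\]
This is trivial when $\sigma^*=\sigma'$, and it is the induction hypothesis otherwise. Taking conditional expectations proves \eqref{eq:ind}. There are fewer than $m$ levels of induction, so the constants stay bounded.

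On $G_s$ the invariant gives $\Lambda_i\le\sigma^*$. The theorem is therefore \eqref{eq:ind} for the first phase.
\end{proof}

\subsection{Exact rates on i.i.d.\ streams}
The next theorem shows that the exponent in Theorem \ref{thm:main} cannot be raised. It also covers every item that is not frequent.

\begin{theorem}\label{thm:iid}
Let the rows be i.i.d.\ from a distribution $p$ supported on more than $m$ items.
\begin{enumerate}
\item[(a)] If $\gamma_i>1$, then $P(Z_i(t)=0)\asymp P(T_i>t)\asymp P(\Lambda_i>t)\asymp t^{-\gamma_i}$.
\item[(b)] If $\gamma_i=1$, then $P(Z_i(t)=0)\asymp P(T_i>t)\asymp t^{-1/2}$.
\item[(c)] If $\gamma_i<1$, then $P(Z_i(t)=1)=\gamma_i+O(t^{-1/2})$, and $T_i=\infty$ almost surely.
\end{enumerate}
\end{theorem}

We need two bounds on the bins. Both hold for every stream and every outcome of the coins.

\begin{lemma}\label{lem:lower}
Let $q$ be a frequency vector and let $\Delta\ge0$. Suppose that every item $j$ that has been a label by time $t$ satisfies $n_j(v)-n_j(u)\le q_j(v-u)+\Delta$ for $0\le u\le v\le t$. Then $M(t)\ge\tau(q)t-m^2(\Delta+1)$.
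\end{lemma}
\begin{proof}
Let $w_h$ be the larger of $\tau(q)$ and the $h$th largest entry of $q$. Put $W_h=w_1+\dots+w_h$. By Lemma \ref{lem:thr}(a), $W_m=1$ and $w_m=\tau(q)$. Since $w$ is nonincreasing, $w_h\ge(1-W_{h-1})/(m-h+1)$.

We show by induction on $h<m$ that at any time $v\le t$, any $h$ bins have total count at most $W_hv+h^2(\Delta+1)$. The case $h=0$ is trivial. Given $h$ bins, let $u\le v$ be the last time at which one of them received a miss. If there is no such time, they are empty. Let $y$ be the total of the other $h-1$ of these bins at time $u-1$. The bin that received the miss was a smallest bin, so the total of the $h$ bins at time $u$ is at most
\[
1+y+\frac{u-y}{m-h+1}\le1+W_hu+(h-1)^2(\Delta+1).
\]
Here we used the induction hypothesis for $y$, and that the left side has slope in $[0,1]$ as a function of $y$. From $u$ to $v$ the labels of these bins are fixed, and the bins gain at most $W_h(v-u)+h\Delta$. This completes the induction. Now apply the case $h=m-1$ to the largest bins at time $t$.
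\end{proof}

For a frequency vector $p$, define
\[
\Delta(t)=2\max_{u\le t}\sup_j|n_j(u)-p_ju|,\qquad R(t)=m^2(\Delta(t)+\Lambda+1),
\]
where $\Lambda=\max_{j\in K}\Lambda_j$, and $\Lambda=0$ if $K=\emptyset$.

\begin{lemma}\label{lem:level}
For $u\le t$ and $i\notin K$,
\[
|M(u)-\tau u|\le R(t),\qquad|\N_i(u)-\tau uZ_i(u)|\le2R(t).
\]
\end{lemma}
\begin{proof}
The lower bound on $M(u)$ is Lemma \ref{lem:lower}. The upper bound is \eqref{eq:min} with $H=K$, because $\N_j(u)\ge p_ju-\Delta(t)-\Lambda$ for $j\in K$.

The second claim is trivial if $Z_i(u)=0$. Otherwise let $v\le u$ be the last time at which the bin now labeled $i$ received a miss. Since $p_i\le\tau$,
\[
M(u)\le\N_i(u)=M(v-1)+1+n_i(u)-n_i(v)\le\tau u+R(t)+1+\Delta(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Doob's $L^2$ inequality, summed over items, gives
\begin{equation}\label{eq:doob}
\E\Delta(t)^2\le16t .
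\end{equation}

\emph{(a), upper bound.} Take $\theta=3/4$, and let $s^*$ be the least $s$ for which $G_s$ holds. By Hoeffding's inequality,
\[
P(s^*>s)\le\sum_{j\in K}\sum_{u\ge s}\exp(-2p_j^2\sqrt{su}),
\]
so $s^*$ has all moments. Condition on the stream and apply Theorem \ref{thm:main} with $s=s^*$. This gives $P(\Lambda_i>t)\le Ct^{-\gamma_i}$.

\emph{(a), lower bound.} By \eqref{eq:doob} and the Borel--Cantelli lemma along powers of two, $\sup_t\Delta(t)/t^{3/4}<\infty$ almost surely. Let $\Omega$ be the event that the first $m$ rows are distinct items other than $i$, and that $\Delta(t)\le B't^{3/4}$ for all $t$. For a large constant $B'$, it has positive probability.

Fix a stream in $\Omega$. Let $q$ be $p$ with its $i$th entry set to zero. By Lemma \ref{lem:thr}(a), the minimum defining $\tau(q)$ is attained at a set without $i$. Hence $\tau(q)=p_i/\gamma_i$. As long as $i$ has never been a label, Lemma \ref{lem:lower} gives
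\begin{equation}\label{eq:never}
M(u)\ge\max\{1,\ p_iu/\gamma_i-Cu^{3/4}\}\qquad(u\ge m).
\end{equation}
The $\ell$th occurrence of $i$ is at time $\ell/p_i+O(\ell^{3/4})$. So the probability that $i$ has never been a label by time $t$ is at least
\[
\prod_{\ell\le t}\Big(1-\frac1{1+\max\{1,\ \ell/\gamma_i-C\ell^{3/4}\}}\Big)\ge ct^{-\gamma_i}.
\]
The last step holds because the $\ell$th factor has logarithm $-\gamma_i/\ell+O(\ell^{-5/4})$. This proves (a).

Since $\gamma_j>1$ on $K$, part (a) gives $\E\Lambda<\infty$. Together with \eqref{eq:doob}, this shows that the variables $R(t)/\sqrt t$ are uniformly integrable. In particular, $\E R(t)=O(\sqrt t)$.

\emph{(b), upper bound.} Here $p_i=\tau$, and Lemma \ref{lem:level} gives $D_i(t)\ge-3R(t)$. Since $\E D_i(t)=0$, it follows that $\E D_i(t)_+=O(\sqrt t)$. If $Z_i(u)=0$ for some $u\in[t,2t]$, then $D_i(u)=n_i(u)\ge n_i(t)$. By Doob's maximal inequality, this has probability at most
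\[
P(n_i(t)<\tau t/2)+\frac{2\,\E D_i(2t)_+}{\tau t}=O(t^{-1/2}).
\]
Summing over $t,2t,4t,\dots$ gives $P(T_i>t)=O(t^{-1/2})$.

\emph{(b), lower bound.} We first show that $M(t)-n_i(t)\ge\sqrt t$ with probability at least $c$. Since $|K^+|<m$, some item $k$ has $0<p_k<\tau$. Form $q$ from $p$ by moving mass $\delta=18m^2/\sqrt t$ from $i$ to $k$. For large $t$, no term $(p_j-\tau)_+$ changes. So for all $H$ with $|H|<m$,
\[
1-q(H)-\tau(m-|H|)=\sum_j(q_j-\tau)_+-\sum_{j\in H}(q_j-\tau)\ge0,
\]
with equality at $H=K$. Thus $\tau(q)=\tau$.

Let $A$ be the set of streams of length $t$ for which $\Delta(t)$, computed with $q$ in place of $p$, is at most $8\sqrt t$. On $A$ we have $M(t)\ge\tau t-9m^2\sqrt t$ by Lemma \ref{lem:lower}, and $n_i(t)\le\tau t-(18m^2-4)\sqrt t$. Hence $M(t)-n_i(t)\ge\sqrt t$ on $A$. Under i.i.d.\ sampling from $q$, the set $A$ has probability at least $3/4$ by \eqref{eq:doob}. The Cauchy--Schwarz inequality for the likelihood ratio now gives
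\[
9/16\le P(A)\,(1+\delta^2/p_i+\delta^2/p_k)^t\le C\,P(A).
\]

On $A\cap\{Z_i(t)=1\}$ we have $D_i(t)\le-\sqrt t$. Since $P(Z_i(t)=0)\to0$ and $\E D_i(t)=0$, we obtain $\E D_i(t)_+\ge c\sqrt t$ for large $t$.

Next, $D_i$ is nonincreasing after the finite time $T_i$, so $D_i(t)_+/\sqrt t\to0$ almost surely. Also $D_i(t)_+Z_i(t)\le3R(t)$ by Lemma \ref{lem:level}. Uniform integrability gives $\E[D_i(t)_+Z_i(t)]=o(\sqrt t)$. Therefore, for large $t$,
\[
t\,P(Z_i(t)=0)\ge\E[D_i(t)_+(1-Z_i(t))]\ge c\sqrt t .
\]

\emph{(c).} Take expectations in Lemma \ref{lem:level} and use $\E\N_i(t)=p_it$. This gives the first claim. For fixed $s$ we have $\E[\N_i(t)\mid\F_s]=\N_i(s)+p_i(t-s)$, so the same lemma shows that $P(Z_i(t)=1\mid\F_s)\to\gamma_i$ in $L^1$. As $T_i\le u$ implies $Z_i(t)=1$ for all $t\ge u$, we get $P(T_i<\infty\mid\F_s)\le\gamma_i<1$ for every $s$. L\'evy's zero--one law gives $P(T_i<\infty)=0$.
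\end{proof}

\subsection{Limiting PPS sample}
A thresholded probability proportional to size (PPS) sample includes item $i$ with probability $\min(1,p_i/\tau)$. Theorem 9 of \cite{ting} gives these limits for i.i.d.\ streams in which every $p_i<1/m$. They hold for every fixed stream whose frequencies converge uniformly.

\begin{corollary}
If a fixed stream satisfies $\sup_j|n_j(t)/t-p_j|\to0$ for a frequency vector $p$, then $P(Z_i(t)=1)\to\min(1,p_i/\tau)$ for every $i$.
\end{corollary}
\begin{proof}
Corollary \ref{cor:as} handles $i\in K$. It also gives $R(t)=o(t)$ almost surely. For $i\notin K$, Lemma \ref{lem:level} and bounded convergence yield $n_i(t)/t-\tau P(Z_i(t)=1)\to0$.
\end{proof}

Many sampling designs share these marginals. On i.i.d.\ streams we can say which one appears. Call $j$ \emph{light} if $0<p_j<\tau$, and let $d=m-|K^+|\ge1$. By Lemma \ref{lem:thr}(a), the exponents $\gamma_j=p_j/\tau$ of the light items sum to $d$. Sampford's design \cite{sampford} is the following distribution on sets $S$ of $d$ light items:
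\[
\mu(S)\propto a(S)\prod_{k\in S}\frac{\gamma_k}{1-\gamma_k},\qquad a(S)=\sum_{k\in S}(1-\gamma_k).
\]
The weights are summable, because the light $\gamma_k$ are summable and bounded away from $1$.

\begin{theorem}\label{thm:sampford}
In the setting of Theorem \ref{thm:iid}, the probability $\nu_t(S)$ that the set of labels at time $t$ is $K^+\cup S$ converges to $\mu(S)$.
\end{theorem}
\begin{proof}
We show that in logarithmic time $\nu_t$ asymptotically follows the Markov generator $Q$ with rates
\[
Q(S,S-k+j)=\gamma_j(1-\gamma_k)/a(S)\qquad(k\in S,\ j\notin S\text{ light}).
\]
The $\gamma_j$ of the light items outside $S$ sum to $a(S)$, so the total rate out of $S$ is $a(S)\le d$. The chain is irreducible. The product $\mu(S)Q(S,S-k+j)$ is proportional to $\gamma_j\gamma_k\prod_{l\in S-k}\gamma_l/(1-\gamma_l)$, which is symmetric in $j$ and $k$. So $\mu$ is stationary, and the chain converges to $\mu$ in total variation from every state.

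\emph{Tightness.} Given $\epsilon>0$, choose a finite set $U$ of light items with $\sum_{j\in U}\gamma_j>d-\epsilon$. The number of labels in $K^+\cup U$ is at most $m$. By Theorem \ref{thm:iid}, its mean eventually exceeds $m-\epsilon$. Hence
\begin{equation}\label{eq:tight}
\sum_{S\subseteq U}\nu_t(S)\ge1-\epsilon\quad\text{for all large }t.
\end{equation}

\emph{Jump rates.} Fix $b>1$. In this step, error terms are in probability and uniform over $t\le v\le bt$. We work on the event $\{M(t)\ge\tau t/2\}$, whose probability tends to one. On it, each later row brings in a given item $j$ with conditional probability at most $2p_j/(\tau t)$. The expected number of label changes in $(t,bt]$ is therefore bounded.

Fix $S$ and $k\in S$. Let $\chi_u$ indicate that the labels at time $u$ are $K^+\cup S$. Let $I_u$ indicate that, in addition, the bin of $k$ is designated. Let $V$ count the times $u\in[t,v)$ for which $I_u=1$ and row $u+1$ is a miss. Sums over $u$ below run over $[t,v)$. We evaluate $V$ in two ways.

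When $\chi_u=1$, a miss has probability $\tau a(S)$. Doob's inequality gives $V=\tau a(S)\sum I_u+o(t)$. On the other hand, consider a run of $\ell$ consecutive times with $\chi_u=1$. By Lemma \ref{lem:level}, the bin of $k$ grows during the run by $\tau\ell+O(R(bt))$, of which $p_k\ell+O(R(bt))$ comes from hits. The number of runs is bounded in probability, so $V=(\tau-p_k)\sum\chi_u+o(t)$. Comparing the two expressions,
\[
\sum I_u=\frac{1-\gamma_k}{a(S)}\sum\chi_u+o(t).
\]
Row $u+1$ causes the jump $S\to S-k+j$ with conditional probability $I_up_j/(M(u)+1)$. Since $M(u)=\tau u+o(t)$, summation by parts gives
\[
\sum\frac{I_up_j}{M(u)+1}=Q(S,S-k+j)\sum\frac{\chi_u}u+o(1).
\]
Both sums are bounded on our event, so we may take expectations. The left side becomes the expected number of these jumps.

Consider the remaining jumps: those that start from a label set not counted in \eqref{eq:tight}, or that bring in a light item outside $U$. Their expected number is $O(\epsilon)$ for fixed $b$. The corresponding terms of $\sum(\nu_uQ)(S)/u$ also total $O(\epsilon)$. Subtract the jumps out of $S$ from the jumps into $S$, and let $\epsilon\to0$. We obtain, uniformly over $t\le v\le bt$,
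\begin{equation}\label{eq:ode}
\nu_v(S)-\nu_t(S)=\sum_{t\le u<v}\frac{(\nu_uQ)(S)}u+o(1).
\end{equation}

\emph{The limit.} We have $|(\nu_uQ)(S)|\le d$. By \eqref{eq:ode} and a diagonal argument, any sequence of times tending to infinity has a subsequence $t_n$ along which $\nu_{\lfloor t_ne^y\rfloor}(S)$ converges, for all $S$ and all real $y$. Call the limit $\nu^y(S)$. By \eqref{eq:tight}, the convergence holds in $\ell^1$, and the $\nu^y$ form a tight family of probability distributions. By \eqref{eq:ode}, $\nu^{y'}-\nu^y=\int_y^{y'}\nu^zQ\,dz$. Since $Q$ is bounded on $\ell^1$, it follows that $\nu^0=\nu^{-y}e^{yQ}$ for every $y>0$. Let $y\to\infty$. Tightness and the convergence of the chain give $\nu^0=\mu$.
\end{proof}

\subsection{Pathological sequences}
Some condition on the earlier counts, such as \eqref{eq:G}, is necessary. Consider the following example from \cite{ting}: $b$ distinct items, followed by $t-b$ copies of a new item $i$. If $m$ divides $b$ and $t$, then $i$ is missing at time $t$ with probability $(b/t)^m$. For $t=2b$ this is $2^{-m}$, however long the stream is.

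For an item of rate at least $1/m$, one ceiling gives a bound with explicit constants and no assumption on other items. Its case $\alpha=1$ matches the example up to a factor that tends to one as $b\to\infty$.

\begin{theorem}
Let $\alpha\ge1/m$ and $b\ge0$. For every adaptive stream and every item $i$,
\[
P\big(n_i(u)\ge\alpha(u-b)\text{ for all }u,\ \ T_i>t\big)\le\Big(\frac{m+b}{m+t}\Big)^{m\alpha}.
\]
\end{theorem}
\begin{proof}
Put $\gamma=m\alpha\ge1$ and $L(\ell)=1+b/m+\ell/\gamma$. This is a ceiling. Under the condition on $n_i$ we have $L(n_i(u))\ge1+u/m$, so $L$ covers $i$ at all times. Bernoulli's inequality gives $1-1/L(\ell)\le(L(\ell-1)/L(\ell))^\gamma$.

Take $Y$ from Lemma \ref{lem:super}(b) with $\sigma=0$ and $J=\{i\}$. On the event in the statement, some $u\ge t$ has $Z_i(u)=0$. Then
\[
Y_u\ge\Big(\frac{L(n_i(u))}{L(0)}\Big)^\gamma\ge\Big(\frac{m+t}{m+b}\Big)^\gamma .
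\]
The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

\subsection{Variance}
The error of a frequent item is almost surely bounded, but its second moment need not be. The exponent $\gamma_i$ determines its order.

\begin{corollary}
In the setting of Theorem \ref{thm:iid}, every frequent item satisfies
\[
\E\big(\N_i(t)-n_i(t)\big)^2\asymp
\begin{cases}
t^{2-\gamma_i},&1<\gamma_i<2,\\
\log t,&\gamma_i=2,\\
1,&\gamma_i>2.
\end{cases}
\]
\end{corollary}
\begin{proof}
The right side has the order of $\sum_{u\le t}u^{1-\gamma_i}$. The upper bound follows from $|D_i(t)|\le\min(t,\Lambda_i)$ and Theorem \ref{thm:iid}(a).

The proof of that theorem, with \eqref{eq:never}, shows that $P(Z_i(u)=0,\ M(u)\ge cu)\ge cu^{-\gamma_i}$ for $u\ge m$. On this event the next row is $i$ with probability $p_i$, and the increment of $D_i$ then has variance $M(u)$. Summing the variances of the martingale increments gives the lower bound.
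\end{proof}

\section{Conclusion}
Unbiased Space Saving retains frequent items without any independence assumption. As long as their counts keep up with given rates, no adversary can make the failure probability decay more slowly than it does on the i.i.d.\ stream with those rates. On i.i.d.\ streams, the single number $\gamma_i$ decides whether an item is retained, how quickly this happens, and otherwise how often the item is sampled.

The constant in Theorem \ref{thm:main} depends on $m$ and $p$, and we have not optimized it. Our lower bounds concern this sketch only. We do not determine the best rate among all unbiased sketches with $m$ bins and the same limiting inclusion probabilities.

\begin{thebibliography}{99}
\bibitem{whitebox} M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136, 2022.
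\bibitem{ay} J. Az\'ema and M. Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{rap} R. Ben Basat, G. Einziger, R. Friedman, and Y. Kassner. Randomized admission policy for efficient top-$k$ and frequency estimation. arXiv:1612.02962, 2016.
\bibitem{by} O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. arXiv:1906.11327, 2019.
\bibitem{elastic} Y. Ben Mazziane, V. Kumar B. R., and O. Marfoq. Elastic Sketch under random stationary streams: limiting behavior and near-optimal configuration. arXiv:2603.16786, 2026.
\bibitem{berinde} R. Berinde, P. Indyk, G. Cormode, and M. J. Strauss. Space-optimal heavy hitters with strong error bounds. \emph{ACM Trans. Database Syst.}, 35(4), 2010.
\bibitem{cohen} E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. \emph{PVLDB}, 2(1):431--442, 2009.
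\bibitem{dt} J.-C. Deville and Y. Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85, 1998.
\bibitem{pba} N. Duffield, Y. Xu, L. Xia, N. Ahmed, and M. Yu. Stream aggregation through order sampling. arXiv:1703.02693, 2017.
\bibitem{metwally} A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-$k$ elements in data streams. In \emph{ICDT}, 2005.
\bibitem{mg} J. Misra and D. Gries. Finding repeated elements. \emph{Science of Computer Programming}, 2, 1982.
\bibitem{sampford} M. R. Sampford. On sampling without replacement with unequal probabilities of selection. \emph{Biometrika}, 54, 1967.
\bibitem{srinivasan} A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS}, 2001.
\bibitem{ting} D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In \emph{SIGMOD}, 2018. Theorem numbers refer to arXiv:1709.04048.
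\bibitem{coco} Y. Zhang et al. CocoSketch: high-performance sketch-based measurement over arbitrary partial key query. In \emph{SIGCOMM}, 2021.
\bibitem{zhao} F. Zhao, D. Agrawal, A. El Abbadi, C. Mathieu, A. Metwally, and M. de Rougemont. The SpaceSaving$\pm$ family of algorithms for data streams with bounded deletions. arXiv:2309.12623, 2023.
\end{thebibliography}
\end{document}
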